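\documentclass[twoside,reqno]{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[A random two-step iteration faster than Mann's]{A Two-Step Iteration with Random Parameters Is Faster than Mann's Iteration in the Worst Case for Nonexpansive Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For nonexpansive mappings $T$ in Hilbert space, the Mann, Ishikawa and Picard--Mann processes with parameters in $[0,1]$ cannot guarantee a residual of smaller order than $n^{-1/2}$. We study the two-step process $x_{n+1}=Sx_n+\beta_n(x_n-2Sx_n+S^2x_n)$, where $S=(I+T)/2$ and $\beta_n\ge0$. It uses neither an anchor nor momentum. For each horizon $n$ we give a random choice of the parameters, independent of $T$, for which the root mean square residual of the last iterate is $O((n\log n)^{-1/2})$ whenever $T$ has a fixed point. We prove that on $\ell^2$ no predetermined deterministic choice improves the order $n^{-1/2}$, and that no choice at all improves the order $n^{-1/2}(\log n)^{-1}$. The faster rate also holds when $S$ is Korpelevich's extragradient mapping for a solvable monotone Lipschitz variational inequality.
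\end{abstract}

\maketitle

\section{Introduction}

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$ and normal cone $N_C$. The fixed point set of a mapping $T$ is written $F(T)$. For $A:C\to H$, the solution set of the variational inequality is
\[
\Omega=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}.
\]

Let $T:C\to C$ be nonexpansive and let $A$ be inverse strongly monotone. Takahashi and Toyoda \cite{TT} approximated points of $F(T)\cap\Omega$ by applying Mann's iteration to $W_n=TP_C(I-\lambda_nA)$. Karahan and \"Ozdemir \cite{KO} proved weak convergence of the two-step process
\begin{equation}\label{PM}
\left\{\begin{array}{l}
y_n=\alpha_nx_n+(1-\alpha_n)W_nx_n,\\
x_{n+1}=W_ny_n.
\end{array}\right.
\end{equation}
They were motivated by the extragradient method \cite{Kor} and by the Picard--Mann process, which Khan \cite{Khan} had proposed as a faster alternative to Mann's. Khan's comparison concerns contractions. This leaves a basic question: can a two-step process be faster than Mann's on the whole class of nonexpansive mappings?

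We measure speed by the worst value of $\|x_n-Tx_n\|$ when $\dist(x_0,F(T))\le1$. Mann's iteration attains the order $n^{-1/2}$ \cite{CSV}, and the classical two-step processes do no better (Remark \ref{classical}). Halpern's iteration attains the optimal order $1/n$ \cite{Lieder,PR}, and anchoring has the same effect on the extragradient method \cite{YR}. These methods, however, store a second vector. Our question concerns processes which, like \eqref{PM}, pass only the vector $x_n$ from one step to the next.

For smooth convex minimization, long steps alone accelerate gradient descent \cite{AP1}, and the limits of this effect are known \cite{MC,JH}. Random steps give a further acceleration for separable functions \cite{AP2}. The closest work to ours is that of Wu, Zheng, Cai and Luo \cite{WZCL}. They accelerate the extragradient method on unconstrained biaffine problems by power-law step sizes, and they ask whether acceleration by step sizes alone extends to general monotone variational inequalities.

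We study this question for the following process, where $S:C\to C$, $x_0\in C$ and $\beta_n\ge0$:
\begin{equation}\label{proc}
\left\{\begin{array}{l}
y_n=Sx_n,\\
x_{n+1}=P_C\bigl(y_n+\beta_n(x_n-2y_n+Sy_n)\bigr).
\end{array}\right.
\end{equation}
For $S=(I+T)/2$, the choice $\beta_n=0$ is Mann's iteration. If $C=H$ and $G=I-S$, then $x_{n+1}=y_n-\beta_n(Gy_n-Gx_n)$. This is Tseng's form \cite{Tseng} of the extragradient step for $G$, with a free second step size. It differs from the recursion in \cite{WZCL}. For $C=H=\ell^2$ and $S=(I+T)/2$ we obtain the following orders for the best guarantee on the last iterate at a prescribed horizon $n$.

\begin{center}\smallskip
\begin{tabular}{lll}
mappings & parameters $\beta_k\ge0$ & order of the residual\\ \hline
affine nonexpansive & deterministic & at most $1/n$\\
all nonexpansive & deterministic & exactly $1/\sqrt n$\\
all nonexpansive & random & at most $1/\sqrt{n\log n}$\\
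all nonexpansive & arbitrary & at least $1/(\sqrt n\log n)$
\end{tabular}\smallskip
\end{center}

In the first three rows the parameters are chosen without knowledge of $T$, and the third row is in root mean square. In the last row they may depend on $T$ in any way, so line searches are included. The first row is elementary (Remark \ref{affine}). The others are Theorems \ref{upper} and \ref{lower}. Thus randomization improves the order of \eqref{proc} with no assumption beyond nonexpansiveness, while a polynomial improvement is impossible. A factor $\sqrt{\log n}$ between the last two rows remains open. Section 4 applies the upper bound to $F(T)\cap\Omega$ and to monotone Lipschitz variational inequalities.

\section{Preliminaries}

Let $S:C\to C$ have a fixed point, and put $G=I-S$. We call $S$ \emph{admissible with constant $K\ge1$} if there is a function $\Psi:C\to[0,\infty)$ such that, for all $x\in C$ and $z\in F(S)$,
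\begin{gather}
\|Sx-z\|^2\le\|x-z\|^2-K^{-1}\|Gx\|^2,\label{A1}\\
\|Gx\|^2\le\Psi(x)\le K\|Gx\|^2,\label{A2}\\
\Psi(Sx)+\|Gx-GSx\|^2\le\Psi(x).\label{A3}
\end{gather}
If $T:C\to C$ is nonexpansive, then $S=(I+T)/2$ is firmly nonexpansive:
\[
\|Sx-Sy\|^2+\|Gx-Gy\|^2\le\|x-y\|^2 .
\]
Taking $y=z$ and $y=Sx$ shows that a firmly nonexpansive mapping with a fixed point is admissible, with $K=1$ and $\Psi(x)=\|Gx\|^2$. In this case $G$ is also \emph{demiclosed at zero}: $x_k\rightharpoonup p$ and $Gx_k\to0$ imply $Gp=0$ \cite{BC}.

Our parameters are generated by a counter. Put $m_0=2$. Given $m_0,\dots,m_k$, let
\begin{equation}\label{sched}
(\beta_k,m_{k+1})=
\begin{cases}
\left(\dfrac{m_k\log m_k}{2K},\,2\right)&\text{with probability }1/m_k,\\[2mm]
(0,\,m_k+1)&\text{otherwise.}
\end{cases}
\end{equation}
For a horizon $n\ge2$, let $I_n=\{k<n:m_k>n^{1/16}\}$. If $|I_n|\ge n/2$, choose $\tau$ uniformly in $I_n$; otherwise put $\tau=0$. The \emph{stopped schedule} for the horizon $n$ is obtained from \eqref{sched} by replacing $\beta_k$ with $0$ for all $k\ge\tau$. Both schedules can be drawn before the iteration starts.

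\begin{lemma}\label{counter}
There is an absolute constant $c_1$ such that $\mathbb P(|I_n|<n/2)\le c_1n^{-1/2}$ for all $n\ge2$.
\end{lemma}

\begin{proof}
The times $L_1,L_2,\dots$ between successive visits of the counter to $2$ are independent, and $\mathbb P(L_i\ge j)=1/j$ for integers $j\ge1$. Integrating the tail gives, for $t\ge1$,
\[
\log t\le\E\min(L_i,t)\le1+\log t,\qquad \E\bigl[\min(L_i,t)^2\bigr]\le2t.
\]
Put $j=\lceil4n/\log n\rceil$ and
\[
X=\sum_{i\le j}\min(L_i,n^{1/2}),\qquad Y=\sum_{i\le j}\min(L_i,n^{1/16}).
\]
For large $n$ we have $\E X\ge2n$ and $\E Y\le n/3$, and both variances are $O(n^{3/2})$. By Chebyshev's inequality, $X\ge n$ and $Y\le n/2$ with probability $1-O(n^{-1/2})$. On this event the first $j$ cycles of the counter cover all $k<n$, and they contain at most $Y$ indices with $m_k\le n^{1/16}$.
\end{proof}

The next lemma is used for the lower bounds. We regard $\mathcal X=\mathbb R\oplus L^2([0,1];\mathbb C)$ as a real Hilbert space and put $\xi=(2,\mathbf 1)$, so that $\|\xi\|=\sqrt5$.

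\begin{lemma}\label{block}
Let $J\ge0$ be an integer and $0<\theta\le1/4$. There are an orthogonal operator $U$ on $\mathcal X$ and a unit vector $a$, depending only on $J$ and $\theta$, with the following property. Let $\beta_0,\dots,\beta_{J-1}\ge0$ satisfy $\theta^2\sum_{j<J}(1+\beta_j)\le1/16$. Let $X_j,Y_j$ $(0\le j\le J)$ be the points $x_j,y_j$ generated by \eqref{proc} on $\mathcal X$ with $S=(I+U)/2$ and $X_0=\xi$. Put $v=U^{-1}\xi/\sqrt5$. Then
\begin{enumerate}
\item[(i)] $\langle X_j,v\rangle\ge1$ and $\langle Y_j,v\rangle\ge1$ for $j\le J$;
\item[(ii)] $\langle X_j,a\rangle\le0$ for $j\le J$, and $\langle Y_j,a\rangle\le0$ for $j<J$;
\item[(iii)] $\langle Y_J,a\rangle\ge\theta/4$ and $\|X_J-UX_J\|\ge\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\omega=\theta t$ for $t\in[0,1]$, and let $U(r,f)=(r,e^{2i\omega}f)$. On the second component $S$ multiplies by $e^{i\omega}\cos\omega$, and step $j$ multiplies by
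\[
p_j=e^{i\omega}(\cos\omega-b_je^{i\omega}),\qquad b_j=\beta_j\sin^2\omega\in[0,1/16].
\]
Thus $X_j=(2,P_j)$ and $Y_j=(2,P_je^{i\omega}\cos\omega)$, where $P_j=\prod_{k<j}p_k$. We have $|p_j|^2=(1-2b_j)\cos^2\omega+b_j^2\le1$. So the inner products in (i) are at least $(4-1)/\sqrt5>1$.

Let $\mu_j=\prod_{k<j}(\cos\omega-b_k)$. The $k$-th factor is nonincreasing in $t$ and lies in $[1-(1+\beta_k)\theta^2,1]$. Hence $\mu_j$ is nonincreasing and $15/16\le\mu_j\le1$. Since $|p_k-e^{i\omega}(\cos\omega-b_k)|\le\beta_k\theta^3$, we get
\begin{equation}\label{phase}
|P_j-e^{ij\omega}\mu_j|\le\theta/16 .
\end{equation}
Define the linear functional
\[
\Lambda(r,f)=\operatorname{Im}\int_0^1e^{-iJ\omega}f\,dt-\frac{\theta r}{32}.
\]
Then $1\le\|\Lambda\|\le1.01$. Let $a$ represent $\Lambda/\|\Lambda\|$. By \eqref{phase},
\[
\Lambda X_j\le-\int_0^1\mu_j\sin((J-j)\omega)\,dt,\qquad
\Lambda Y_j\le-\int_0^1\mu_j\cos\omega\,\sin((J-j-1)\omega)\,dt .
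\]
If $\mu\ge0$ is nonincreasing and $s\ge0$, then $\int_0^1\mu(t)\sin(st)\,dt\ge0$, because $\mu$ is a mixture of indicators of intervals starting at $0$. This proves (ii). Finally, \eqref{phase} gives
\[
\Lambda Y_J\ge\frac{15}{16}\cdot\frac{\sin^2\theta}{2\theta}-\frac\theta8\ge0.3\,\theta
\]
and $|P_J|\ge0.92$. As $|1-e^{2i\omega}|\ge1.9\,\theta t$, we obtain $\|X_J-UX_J\|\ge0.92\cdot1.9\,\theta/\sqrt3\ge\theta$.
\end{proof}

\section{Main results}

\begin{theorem}\label{upper}
Let $S:C\to C$ be admissible with constant $K$, let $x_0\in C$, and put $R=\dist(x_0,F(S))$.
\begin{enumerate}
\item[(a)] With the schedule \eqref{sched}, the process \eqref{proc} satisfies
\begin{equation}\label{sum}
\E\sum_{k=0}^\infty(\log m_k)\|x_k-Sx_k\|^2\le4KR^2,
\end{equation}
and almost surely $\min_{k\le n}\|x_k-Sx_k\|=o\bigl((n\log n)^{-1/2}\bigr)$.
\item[(b)] With the stopped schedule for a horizon $n\ge2$,
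\[
\E\|x_n-Sx_n\|^2\le\frac{c_0K^2R^2}{n\log n},
\]
where $c_0$ is an absolute constant.
\item[(c)] If $I-S$ is demiclosed at zero, then the sequence in {\rm(a)} almost surely converges weakly to a point of $F(S)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $z\in F(S)$. For $x\in C$ and $m\ge2$ put
\begin{gather*}
h_m=\frac{\log m}{2K},\qquad \phi(x)=2\langle Gx,x-z\rangle,\\
V_z(x,m)=\|Sx-z\|^2+h_m\phi(x)+mh_m^2\Psi(x).
\end{gather*}

\textbf{Step 1.} We show that $\phi\ge0$ and
\begin{equation}\label{reset}
V_z(x,2)\le\|x-z\|^2 .
\end{equation}
Let $D=\|x-z\|^2-\|Sx-z\|^2$. Then $\phi(x)=D+\|Gx\|^2$, and $\|Gx\|^2\le KD$ by \eqref{A1}. Hence $0\le\phi(x)\le2KD$ and $\Psi(x)\le K^2D$. It follows that
\[
h_2\phi(x)+2h_2^2\Psi(x)\le\bigl(\log2+\tfrac12(\log2)^2\bigr)D\le D,
\]
which is \eqref{reset}.

\textbf{Step 2.} Let $(x^+,m^+)$ be the random successor of the state $(x,m)$. We show that
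\begin{equation}\label{drift}
\E V_z(x^+,m^+)\le V_z(x,m)-\tfrac12h_m\|Gx\|^2 .
\end{equation}
Put $y=Sx$ and $d=Gx-Gy$. With probability $1/m$ we have $x^+=P_C(y+mh_md)$ and $m^+=2$. In that case \eqref{reset} gives
\[
V_z(x^+,m^+)\le\|y-z+mh_md\|^2 .
\]
Otherwise $(x^+,m^+)=(y,m+1)$, and \eqref{A1} gives
\[
V_z(x^+,m^+)\le\|y-z\|^2+h_{m+1}\phi(y)+(m+1)h_{m+1}^2\Psi(y).
\]
Since $\log m/(m-1)$ decreases, $(1-1/m)h_{m+1}\le h_m$. Also $(1-1/m)(m+1)\le m$. Therefore
\begin{align*}
\E V_z(x^+,m^+)\le{}&\|y-z\|^2+2h_m\langle d,y-z\rangle+mh_m^2\|d\|^2\\
&+h_m\phi(y)+mh_{m+1}^2\Psi(y).
\end{align*}
Now
\[
2\langle d,y-z\rangle=\phi(x)-\phi(y)-2\|Gx\|^2,
\]
and $\|d\|^2\le\Psi(x)-\Psi(y)$ by \eqref{A3}. Substituting, we find
\[
\E V_z(x^+,m^+)\le V_z(x,m)-2h_m\|Gx\|^2+m(h_{m+1}^2-h_m^2)\Psi(y).
\]
We have $m(h_{m+1}-h_m)\le1/(2K)$, $h_{m+1}+h_m\le3h_m$ and $\Psi(y)\le\Psi(x)\le K\|Gx\|^2$. So the last term is at most $\frac32h_m\|Gx\|^2$, and \eqref{drift} follows.

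\textbf{Step 3.} We prove (a). The point $x_k$ is a function of $m_0,\dots,m_k$ and takes finitely many values. By \eqref{drift}, $V_z(x_k,m_k)$ is a nonnegative supermartingale. Summing \eqref{drift}, using \eqref{reset} and taking the infimum over $z$ gives \eqref{sum}.

By Lemma \ref{counter} and the Borel--Cantelli lemma, almost surely $|I_n|\ge n/2$ whenever $n$ is a large enough power of two. For such $n$, at least $n/4$ elements of $I_n$ are not smaller than $n/4$. Hence
\[
\frac{n\log n}{64}\min_{k\le n}\|Gx_k\|^2\le\sum_{k\ge n/4}(\log m_k)\|Gx_k\|^2 .
\]
The right side tends to zero almost surely. The minimum is nonincreasing in $n$, so the rate extends to all $n$.

\textbf{Step 4.} We prove (b). Keep the notation $x_k$ for the sequence in (a). The last iterate of the stopped process is $\hat x_n=S^{n-\tau}x_\tau$. By \eqref{A2} and \eqref{A3},
\begin{equation}\label{mono}
\|GS^jx\|^2\le K\|Gx\|^2\qquad(x\in C,\ j\ge0).
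\end{equation}
On the event $|I_n|\ge n/2$, the average of $\|G\hat x_n\|^2$ over $\tau$ is therefore at most
\[
\frac{2K}n\sum_{k\in I_n}\|Gx_k\|^2\le\frac{32K}{n\log n}\sum_{k=0}^\infty(\log m_k)\|Gx_k\|^2 .
\]
Off this event $\hat x_n=S^nx_0$, and \eqref{mono} and \eqref{A1} give
\[
\|G\hat x_n\|^2\le\frac Kn\sum_{k<n}\|GS^kx_0\|^2\le\frac{K^2R^2}n .
\]
By \eqref{sum} and Lemma \ref{counter},
\[
\E\|G\hat x_n\|^2\le K^2R^2\Bigl(\frac{128}{n\log n}+\frac{c_1}{n^{3/2}}\Bigr).
\]

\textbf{Step 5.} We prove (c) by a variant of the stochastic Fej\'er argument; compare \cite{CP}. All possible iterates, together with one fixed point, lie in a closed separable subspace $H_0$. Let $F_0$ be a countable dense subset of $F(S)\cap H_0$. Almost surely $Gx_k\to0$, by \eqref{sum}, and $V_z(x_k,m_k)$ converges for every $z\in F_0$. Fix such an outcome.

The sequence $\{Sx_k\}$ is bounded, and hence so is $\{x_k\}$. For $z\in F_0$ and every integer $M\ge2$,
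\[
h_{m_k}^2\|Gx_k\|^2\le h_M^2\|Gx_k\|^2+V_z(x_k,m_k)/M .
\]
Thus $h_{m_k}Gx_k\to0$. Since
\[
V_z(x_k,m_k)-V_{z'}(x_k,m_k)=2\langle Sx_k+h_{m_k}Gx_k,z'-z\rangle+\|z\|^2-\|z'\|^2,
\]
the sequence $\langle x_k,z'-z\rangle$ converges for $z,z'\in F_0$. By density it converges for all $z,z'\in F(S)\cap H_0$. Any two weak cluster points $p,p'$ of $\{x_k\}$ lie in this set by demiclosedness. Hence $\langle p,p'-p\rangle=\langle p',p'-p\rangle$, that is, $p=p'$.
\end{proof}

We now show that randomness is needed for this gain, and that the gain cannot be much larger.

\begin{theorem}\label{lower}
Let $n\ge1$, and consider \eqref{proc} with $C=H=\ell^2$ and $S=(I+T)/2$.
\begin{enumerate}
\item[(a)] For every $(\beta_0,\dots,\beta_{n-1})\in[0,\infty)^n$ there are a nonexpansive $T$ with $T0=0$ and a point $x_0$ with $\|x_0\|\le1$ such that
\[
\|x_n-Tx_n\|\ge\frac{10^{-4}}{\sqrt n}.
\]
\item[(b)] There are a nonexpansive $T$ with $T0=0$ and a point $x_0$ with $\|x_0\|\le1$, depending only on $n$, such that for every $(\beta_0,\dots,\beta_{n-1})\in[0,\infty)^n$,
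\[
\min_{k\le n}\|x_k-Tx_k\|\ge\frac{10^{-5}}{\sqrt n\,(1+\log n)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We chain copies of the rotation in Lemma \ref{block}, so that each selected long step throws the iterate into a new copy.

A \emph{plan} consists of an integer $0\le m\le n$, integers $-1=k_0<k_1<\dots<k_m<k_{m+1}=n$, and real numbers $B\ge5$ and $M_0,\dots,M_m\ge1$. A schedule \emph{fits} the plan if
\[
\beta_{k_l}\ge B\quad(1\le l\le m),\qquad
\sigma_l:=\sum_{k_l<j<k_{l+1}}(1+\beta_j)\le M_l\quad(0\le l\le m).
\]

\textbf{Step 1.} We associate a mapping with each plan. Let $U_l,a_l,v_l$ be given by Lemma \ref{block} for $J_l=k_{l+1}-k_l-1$ and $\theta_l=1/(4\sqrt{M_l})$. Define
\[
r_0=1/\sqrt5,\qquad \eta_l=r_{l-1}\theta_{l-1}/4,\qquad r_l=B\eta_l/5\quad(1\le l\le m).
\]
Note that $r_l\ge\eta_l$. Write the points of $\mathcal X^{m+1}$ as $x=(x^0,\dots,x^m)$. For $1\le l\le m$, let $Q_l$ act on the two orthonormal coordinates $s=\langle x^{l-1},a_{l-1}\rangle$ and $t=\langle x^l,v_l\rangle$ by
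\[
(s,t)\longmapsto\bigl(\min(s,0),\ \max(t,\min(s_+,\eta_l))\bigr),\qquad s_+=\max(s,0),
\]
and as the identity on the orthogonal complement. If $\Delta$ denotes the difference between the values at two points, the squared distance between their images in this plane is at most
\[
|\Delta\min(s,0)|^2+|\Delta s_+|^2+|\Delta t|^2\le|\Delta s|^2+|\Delta t|^2 .
\]
Hence
\[
T=(U_0\oplus\dots\oplus U_m)\circ Q_1\circ\dots\circ Q_m
\]
is nonexpansive, and $T0=0$. We start at the unit vector $x_0=(r_0\xi,0,\dots,0)$.

Suppose that $x^j=0$ for $j>l$, and that $l=0$ or $\langle x^l,v_l\rangle\ge\eta_l$. The definition of $T$ gives two rules.
\begin{enumerate}
\item[(R1)] If $l=m$ or $\langle x^l,a_l\rangle\le0$, then $(Tx)^l=U_lx^l$ and $(Tx)^j=0$ for $j>l$.
\item[(R2)] If $l<m$ and $\langle x^l,a_l\rangle\ge\eta_{l+1}$, then $(Tx)^{l+1}=\eta_{l+1}\xi/\sqrt5$ and $(Tx)^j=0$ for $j>l+1$.
\end{enumerate}
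Both hold whatever the components $x^j$ with $j<l$ may be.

\textbf{Step 2.} We show that every schedule which fits the plan satisfies
\begin{equation}\label{amp}
\|x_n-Tx_n\|^2\ge\frac1{80}\Bigl(\frac{B^2}{6400}\Bigr)^m\prod_{l=0}^m\frac1{M_l}.
\end{equation}
We claim that component $l$ of $x_{k_l+1}$ equals $\rho_l\xi$ for some $\rho_l\ge r_l$, and that its later components vanish. This holds for $l=0$. Assume it for $l$, and let $X_j,Y_j$ be as in Lemma \ref{block} for the parameters with indices strictly between $k_l$ and $k_{l+1}$. The lemma applies because $\theta_l^2\sigma_l\le1/16$.

Induction on $j$, using (R1) and parts (i) and (ii) of the lemma, shows that for $0\le j\le J_l$ the points $x_{k_l+1+j}$ and $y_{k_l+1+j}$ have $l$-th components $\rho_lX_j$ and $\rho_lY_j$, and that their later components vanish. If $l<m$, part (iii) gives $\langle\rho_lY_{J_l},a_l\rangle\ge\eta_{l+1}$. So (R2) applies to $y_{k_{l+1}}$, and \eqref{proc} proves the claim for $l+1$ with
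\[
\rho_{l+1}=\frac{\beta_{k_{l+1}}\eta_{l+1}}{2\sqrt5}\ge r_{l+1}.
\]
For $l=m$, (R1) and part (iii) give
\[
\|x_n-Tx_n\|\ge r_m\theta_m=\frac1{\sqrt5}\Bigl(\frac B{20}\Bigr)^m\prod_{l=0}^m\theta_l,
\]
which is \eqref{amp}.

\textbf{Step 3.} We cover all schedules by finitely many plans. Suppose that $B_1,\dots,B_n\ge5$ and $Z$ satisfy
\begin{equation}\label{budget}
n+B_1+\dots+B_n\le Z,
\end{equation}
and put $B_0=5$. Let $\mathcal P_m$ consist of the plans with $m$ selected indices, with $B=B_m$, and with $M_l=j_lZ/(m+1)$, where $j_0,\dots,j_m$ are positive integers of sum at most $2(m+1)$. Here $M_l\ge1$ because $Z\ge n+1$. Reading zeroth powers as $1$, we have
\begin{equation}\label{count}
|\mathcal P_m|=\binom nm\binom{2m+2}{m+1}\le4\Bigl(\frac{4en}m\Bigr)^m .
\end{equation}

Given a schedule, arrange its entries as $\beta_{(1)}\ge\dots\ge\beta_{(n)}$. Let $m$ be the largest index with $\beta_{(m)}\ge B_m$, or $m=0$ if there is none. Let $k_1<\dots<k_m$ be the positions of the $m$ largest entries. As $\beta_{(i)}<B_i$ for $i>m$, \eqref{budget} gives $\sum_l\sigma_l\le Z$. With $j_l=\lfloor(m+1)\sigma_l/Z\rfloor+1$, the schedule therefore fits a plan in $\mathcal P_m$.

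By the arithmetic--geometric mean inequality, $\prod_lM_l\le(2Z/(m+1))^{m+1}$. For the mapping of this plan, \eqref{amp} yields
\begin{equation}\label{cover}
\|x_n-Tx_n\|^2\ge\frac1{160Z}\Bigl(\frac{mB_m^2}{12800Z}\Bigr)^m .
\end{equation}

\textbf{Step 4.} For (a), take $Z=241^2n$ and $B_m=120\sqrt{Z/m}$ for $m\ge1$. Then \eqref{budget} holds because $\sum_{m=1}^nm^{-1/2}\le2\sqrt n$. The power in \eqref{cover} is at least $1$. Hence $\|x_n-Tx_n\|\ge(160Z)^{-1/2}\ge10^{-4}n^{-1/2}$. Since $\mathcal X^{m+1}$ is isometric to $\ell^2$, this proves (a).

\textbf{Step 5.} For (b), take
\[
Z=531^2n(1+\log n)^2,\qquad B_m=\frac{530\sqrt{nZ}}m\quad(m\ge1).
\]
Again \eqref{budget} holds. Put $q_m=\frac18(m/(8en))^m$ for $0\le m\le n$. For each plan in $\mathcal P_m$, replace its mapping $T$ by $x\mapsto\sqrt{q_m}\,T(x/\sqrt{q_m})$ and its starting point by $\sqrt{q_m}\,x_0$. This multiplies all iterates and residuals by $\sqrt{q_m}$.

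Now let $T$ and $x_0$ be the orthogonal direct sums over all these plans and all $m$. By \eqref{count}, $\|x_0\|^2=\sum_m|\mathcal P_m|q_m\le\sum_m2^{-m-1}\le1$. The process acts separately on the summands. For any schedule, the summand found in Step 3 gives
\[
\|x_n-Tx_n\|^2\ge\frac1{1280Z}\Bigl(\frac{530^2}{102400\,e}\Bigr)^m\ge\frac1{1280Z}.
\]
This is the required bound at $k=n$. For $k<n$, apply it to the schedule $(\beta_0,\dots,\beta_{k-1},0,\dots,0)$ and use \eqref{mono} with $K=1$.
\end{proof}

Combining Theorem \ref{upper}(b), Theorem \ref{lower} and the bound for $\beta_k=0$ in Step 4 of the proof of Theorem \ref{upper}, we obtain a separation between deterministic and random parameters.

\begin{corollary}
Consider \eqref{proc} on $\ell^2$ with $S=(I+T)/2$, and let
\[
\mathcal R_n=\inf_\beta\ \sup_{T,x_0}\ \bigl(\E\|x_n-Tx_n\|^2\bigr)^{1/2}.
\]
Here the infimum is over random vectors $\beta\in[0,\infty)^n$, and the supremum is over nonexpansive $T$ and points $x_0$ with $\dist(x_0,F(T))\le1$. Let $\mathcal D_n$ be the same quantity for deterministic $\beta$. There are absolute constants $c,c'>0$ such that, for $n\ge2$,
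\[
\frac c{\sqrt n}\le\mathcal D_n\le\frac2{\sqrt n},\qquad
\frac c{\sqrt n\,\log n}\le\mathcal R_n\le\frac{c'}{\sqrt{n\log n}} .
\]
In particular, $\mathcal R_n/\mathcal D_n\to0$.
\end{corollary}

\begin{remark}\label{classical}\rm
Random parameters do not help the classical processes. Let $T$ be multiplication by $w=e^{i\vartheta}$ on $\mathbb C$, with $\vartheta=n^{-1/2}$ and $x_0=1$. A Mann, Ishikawa or Picard--Mann step with parameters in $[0,1]$ multiplies by a convex combination $p$ of $1,w,w^2$. Since $|p|\ge\operatorname{Re}(\bar wp)\ge\cos\vartheta$, every such choice of parameters gives
\[
|x_n-Tx_n|\ge2\sin(\vartheta/2)\cos^n\vartheta\ge0.4\,n^{-1/2}.
\]
\end{remark}

\begin{remark}\label{affine}\rm
Theorem \ref{lower} is a nonlinear phenomenon. Take $\beta_{j-1}=\bigl(4\sin^2\frac{\pi j}{2n+1}\bigr)^{-1}$ for $1\le j\le n$. Comparing zeros and the value at $s=1$ shows that
\[
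\prod_{j<n}\bigl(s+\beta_j(1-s)^2\bigr)=\frac{1+s+\dots+s^{2n}}{2n+1}.
\]
So for an affine nonexpansive $T$ on $H$ with a fixed point, $x_n-Sx_n=(x_0-S^{2n+1}x_0)/(2n+1)$. Hence $\|x_n-Tx_n\|\le4\dist(x_0,F(T))/(2n+1)$.
\end{remark}

\section{Applications}

We first return to the problem of \cite{TT,KO}. Recall that $A$ is $\alpha$-inverse strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in C$.

\begin{theorem}
Let $T:C\to C$ be nonexpansive, let $A:C\to H$ be $\alpha$-inverse strongly monotone, and assume that $F=F(T)\cap\Omega\ne\emptyset$. Fix $\lambda\in(0,2\alpha)$, and put $W=TP_C(I-\lambda A)$, $S=(I+W)/2$ and $K=1$. With the schedule \eqref{sched}, the process \eqref{proc} almost surely converges weakly to a point of $F$. With the stopped schedule for a horizon $n\ge2$,
\[
\E\|x_n-Wx_n\|^2\le\frac{4c_0\dist(x_0,F)^2}{n\log n}.
\]
\end{theorem}

\begin{proof}
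The mapping $Q=P_C(I-\lambda A)$ is averaged and $F(Q)=\Omega$ \cite{BC}. So $W$ is nonexpansive, and $\|Qx-z\|<\|x-z\|$ whenever $z\in F$ and $Qx\ne x$. If $Wx=x$, then $\|x-z\|\le\|Qx-z\|$, which forces $Qx=x$ and $Tx=x$. Thus $F(S)=F$, and Theorem \ref{upper} applies.
\end{proof}

Theorem \ref{upper} also covers the resolvent of any maximal monotone operator with a zero, since resolvents are firmly nonexpansive. Our last application concerns a mapping which need not be nonexpansive. For monotone Lipschitz problems, the last iterate of the extragradient method with a small constant step has worst-case residual of exact order $n^{-1/2}$ \cite{GPDO,GLG,COZ}. The random correction improves this order.

\begin{theorem}
Let $A:C\to H$ be monotone and $L$-Lipschitz, with $\Omega\ne\emptyset$. Let $0<\lambda\le1/(2L)$, $K=10$ and
\[
Sx=P_C\bigl(x-\lambda AP_C(x-\lambda Ax)\bigr).
\]
With the schedule \eqref{sched}, the process \eqref{proc} almost surely converges weakly to a point of $\Omega$. With the stopped schedule for a horizon $n\ge2$, the point $y_n=Sx_n$ satisfies
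\[
\E\bigl[\dist(0,Ay_n+N_Cy_n)^2\bigr]\le\frac{225\,c_0\dist(x_0,\Omega)^2}{\lambda^2\,n\log n}.
\]
\end{theorem}

\begin{proof}
For $x\in C$ put
\[
u=P_C(x-\lambda Ax),\quad p=x-u,\quad q=Gx,\quad g=g(x)=q-\lambda Au+\lambda ASx .
\]
Then $g\in\lambda ASx+N_CSx$. The Lipschitz bound gives $\|q-p\|\le\frac12\|p\|$, so $\frac12\|p\|\le\|q\|\le\frac32\|p\|$. It also gives
\begin{equation}\label{close}
\|g-q\|\le\tfrac12\|q-p\|\le\tfrac12\|q\| .
\end{equation}
In particular, $Sx=x$ implies $g=0$ and so $x\in\Omega$. The converse is clear, and thus $F(S)=\Omega$.

Korpelevich's inequality \cite{Kor,NT} states that
\[
\|Sx-z\|^2\le\|x-z\|^2-(1-\lambda^2L^2)\|p\|^2\qquad(z\in\Omega).
\]
Since $(1-\lambda^2L^2)\|p\|^2\ge\frac13\|q\|^2$, condition \eqref{A1} holds. Define $\Psi(x)=4\|g\|^2+4\|q-g\|^2$. By \eqref{close}, $2\|q\|^2\le\Psi(x)\le10\|q\|^2$, which gives \eqref{A2}.

For \eqref{A3} we need a quantitative form of the monotonicity of the residual proved in \cite{GLG,COZ}. Let $w\in\lambda Ax+N_Cx$. Each of the numbers
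\[
\lambda\langle Ax-ASx,q\rangle,\quad\langle w-\lambda Ax,p\rangle,\quad\langle p-\lambda Ax,q-p\rangle,\quad\langle\lambda ASx-g,q\rangle
\]
is nonnegative. The first is so by monotonicity, and the others by the definition of the normal cones at $x$, $u$ and $Sx$. Twice their sum equals
\[
\|w\|^2-\|g\|^2-\|w-p\|^2-\|p-q\|^2+\|q-g\|^2 .
\]
Together with \eqref{close}, this gives
\[
\|w\|^2\ge\tfrac14\Psi(x)+\|w-p\|^2+\tfrac12\|p-q\|^2\ge\tfrac14\Psi(x)+\tfrac13\|w-Gx\|^2 .
\]
Apply this at the point $Sx$ with $w=g(x)$, and add $\|Gx-g(x)\|^2$ to both sides:
\begin{align*}
\tfrac14\Psi(x)&\ge\tfrac14\Psi(Sx)+\tfrac13\|g(x)-GSx\|^2+\|Gx-g(x)\|^2\\
&\ge\tfrac14\Psi(Sx)+\tfrac14\|Gx-GSx\|^2 .
\end{align*}
So $S$ is admissible with $K=10$. Since $\lambda\dist(0,ASx+N_CSx)\le\|g\|\le\frac32\|Gx\|$, Theorem \ref{upper}(b) gives the rate.

Finally, let $\{z_k\}\subset C$ satisfy $z_k\rightharpoonup z$ and $Gz_k\to0$. Then $Sz_k\rightharpoonup z$ and $g(z_k)\to0$. For $v\in C$, monotonicity gives $\lambda\langle Av,v-Sz_k\rangle\ge\langle g(z_k),v-Sz_k\rangle$. In the limit $\langle Av,v-z\rangle\ge0$, so $z\in\Omega$ by Minty's lemma. Thus $G$ is demiclosed at zero, and Theorem \ref{upper}(c) applies.
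\end{proof}

\begin{thebibliography}{99}

\bibitem{AP1} J. M. Altschuler and P. A. Parrilo, Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization, Math. Program. (2025).

\bibitem{AP2} J. M. Altschuler and P. A. Parrilo, Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule, arXiv:2412.05790.

\bibitem{BC} H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

\bibitem{COZ} Y. Cai, A. Oikonomou and W. Zheng, Finite-time last-iterate convergence for learning in multi-player games, NeurIPS, 2022.

\bibitem{CP} P. L. Combettes and J.-C. Pesquet, Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping, SIAM J. Optim. 25 (2015), 1221--1248.

\bibitem{CSV} R. Cominetti, J. A. Soto and J. Vaisman, On the rate of convergence of Krasnosel'ski\u{\i}--Mann iterations and their connection with sums of Bernoullis, Israel J. Math. 199 (2014), 757--772.

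\bibitem{GPDO} N. Golowich, S. Pattathil, C. Daskalakis and A. Ozdaglar, Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems, COLT, 2020.

\bibitem{GLG} E. Gorbunov, N. Loizou and G. Gidel, Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity, AISTATS, 2022.

\bibitem{JH} Y. Jeong and Y. Hong, Silver rate is sharp for gradient descent, arXiv:2611.30100.

\bibitem{KO} \.{I}. Karahan and M. \"Ozdemir, Weak convergence theorem by a new extragradient method for fixed point problems and variational inequality problems, arXiv preprint, March 2014.

\bibitem{Khan} S. H. Khan, A Picard--Mann hybrid iterative process, Fixed Point Theory Appl. 2013, Article 69.

\bibitem{Kor} G. M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonom. i Mat. Metody 12 (1976), 747--756.

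\bibitem{Lieder} F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021), 405--418.

\bibitem{MC} J. Ma and Y. Chen, A lower bound for stepsize-based acceleration of gradient descent, arXiv:2608.10418.

\bibitem{NT} N. Nadezhkina and W. Takahashi, Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings, J. Optim. Theory Appl. 128 (2006), 191--201.

\bibitem{PR} J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, ICML, 2022.

\bibitem{TT} W. Takahashi and M. Toyoda, Weak convergence theorems for nonexpansive mappings and monotone mappings, J. Optim. Theory Appl. 118 (2003), 417--428.

\bibitem{Tseng} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431--446.

\bibitem{WZCL} Y. Wu, W. Zheng, Y. Cai and H. Luo, Accelerating min-max optimization via power-law stepsizes, arXiv:2606.01764.

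\bibitem{YR} T. Yoon and E. K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, ICML, 2021.

\end{thebibliography}

\end{document}
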